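# Near-Optimal Bayesian Auctions for Correlated Buyers from Targeted Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Huang, Shen and Wang showed that targeted samples save polynomial factors over i.i.d. samples when one item is sold to independent buyers. This paper shows that the saving becomes exponential when the buyers are correlated.

Consider $n$ buyers and $m$ items with values in $\{0,1,\dots,H\}$. The items are independent, but the buyers' values for each item follow an arbitrary unknown joint distribution. After receiving the bids, the seller may sample from these distributions conditioned on an interval for each value, however narrow. We give an auction that uses $\mathrm{poly}(n,m,H,1/\epsilon)$ such samples. For every such prior it is exactly Bayesian incentive compatible and ex-post individually rational, and it never pays a buyer. Its revenue is within $\epsilon$ of the best auction with these properties. Items may also be correlated within groups, at a cost polynomial in the number of types a buyer has in a group. For additive or unit-demand buyers and a constant number of groups, the auction runs in polynomial time.

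We also show that exponentially many samples are necessary if the samples must precede the bids, if the conditioning events must have inverse-polynomial probability, or if the items may be arbitrarily correlated.

## 1 Introduction

Nora is selling the logging rights for several tracts of forest to a few dozen sawmills. The mills have inspected the same tracts and face similar costs, so the bids of some say a good deal about the values of others. An auction that uses this information can earn much more than one that ignores it. Nora does not know how the values are related, but she has access to data. How much of it does she need?

For independent buyers the question is well understood. Cole and Roughgarden [CR14] posed it for i.i.d. samples, and Guo, Huang and Zhang [GHZ19] settled it for one item up to logarithmic factors. Hu, Huang, Shen and Wang [HHSW21] then let the seller *target* a sample at a chosen quantile interval of a buyer's prior. Narrow intervals reduce the number of samples per buyer from about $n/\epsilon^2$ to about $1/\epsilon$. They proposed two further directions: more general conditional distributions, and multi-parameter auctions.

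In their setting i.i.d. samples already give polynomial bounds, which limits what targeting can gain. Correlation is different. A joint prior has exponentially many parameters, and the optimal auction may depend on all of them. A seller with polynomially many i.i.d. samples may have seen nothing relevant to the bids in front of her. This leads to our question.

*Can targeting turn an exponential sample complexity into a polynomial one?*

It can, provided that the bids are allowed to guide the targeting. Nora never learns the prior or writes down the optimal auction. She draws enough samples to decide the outcome for the one bid profile she has received. The difficulty is to make these separate decisions fit together into a truthful auction of nearly optimal revenue.

### 1.1 Our Contributions

#### Targeted Sampling from a Joint Prior

The seller names a *box*, which consists of an interval for each value. She receives a sample from the prior conditioned on that box. She may do so after seeing the bids, as lookahead auctions do with conditional probabilities [Ron01, DFK11]. The samples are part of the auction's randomness, like its coin tosses.

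The benchmark is the best auction that knows the prior, is Bayesian incentive compatible (BIC), and charges each buyer between zero and her reported value for what she receives. It is at least the revenue of any dominant-strategy auction with such payments.

#### Correlated Buyers

Let the items be split into independent groups. Within a group, the values of all buyers for all items may be correlated in any way. Suppose that values lie in $\{0,\dots,H\}$ and that each buyer has at most $K$ possible value vectors in each group. Our main result, Theorem 3.1, is an exactly BIC auction that loses at most $\epsilon$ in revenue and uses
$$\mathrm{poly}(n,m,H,K,1/\epsilon)$$
targeted samples. It applies to additive buyers under general feasibility constraints, including unit demand. Two cases stand out.

- With independent items, $K=H+1$. The bound is polynomial although each buyer has exponentially many types and each item has exponentially many value profiles.
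- With a single group, the prior is arbitrary. The bound is polynomial in the number $K$ of types, while the prior has up to $K^n$ parameters. The running time is polynomial too, if linear functions can be maximized efficiently over the feasible allocations.

Section 4 gives two variants. For one item with known marginals and multiplicatively separated values, the dependence on the range of values disappears. For interim individual rationality with bounded payments, the main result holds with the corresponding benchmark.

| Prior | i.i.d. samples | Targeted samples |
|---|---|---|
| One item, independent buyers (per buyer) | $\tilde O(nH\epsilon^{-2})$ [GHZ19] | $\tilde O(\epsilon^{-1})$ quantile queries [CLLL18] |
| One item, correlated buyers | $2^{\Omega(n)}$ (Theorem 5.1) | $\mathrm{poly}(n,H,\epsilon^{-1})$ (Theorem 3.1) |
| Independent items, correlated buyers | $2^{\Omega(n)}$ (Theorem 5.1) | $\mathrm{poly}(n,m,H,\epsilon^{-1})$ (Theorem 3.1) |
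| Correlated items, one buyer | $2^{\Omega(m)}$ (see also [DHN14]) | $2^{\Omega(m)}$ (Theorem 5.2) |

*Table 1. Samples for near-optimal revenue. The first row has values in $[1,H]$. The others have integer values and allow targeting after the bids. The lower bounds hold for suitable constants $H$ and $\epsilon$.*

The proof has three ingredients.

**Local Simulation.** Targeted samples let us draw from, and evaluate the probabilities of, a distribution close to the prior. This is known from distribution testing [KMP25, Ada25]. We apply it separately to every belief a buyer can hold about a group, so rare types are treated as accurately as common ones.

**Planting Lemma.** For each group, we hide the bids in a short list drawn from a mixture that covers truthful play and every unilateral lie. The law of the lists then hardly depends on what a buyer's type is or what she reports. Her type and report only affect *where* in the lists the bids are, and they do so through weights that the seller can compute.

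**Short Lists Keep the Optimum.** The weighted lists define an explicit auction problem. The optimal auction for the true prior remains nearly feasible for this problem, with nearly the same revenue.

The seller solves the explicit problem and reads off the outcome at the position of the real bids. The result is almost BIC. Occasionally posting a random price makes it exactly BIC.

#### Lower Bounds

Theorem 5.1 concerns one item. If the samples precede the bids, then $2^n/\mathrm{poly}(n,H)$ of them guarantee only an $O(1/\log H)$ fraction of the optimum. A random posted price achieves this fraction with no samples at all. The same limit holds for $\Delta 2^n/\mathrm{poly}(n,H)$ samples drawn after the bids from boxes of probability at least $\Delta$. Hence mild targeting, which helps in [HHSW21], is not enough here.

Theorem 5.2 shows that the polynomial dependence on $K$ is necessary, even for one buyer and with targeting after the bids. So targeting overcomes correlation across buyers, but not across items.

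Our auctions are Bayesian truthful, and we make no claim about dominant strategies. The polynomials are large and have not been optimized. The running time is exponential in the number of groups.

### 1.2 Related Works

Chen, Li, Li and Lu [CLLL18] obtained constant-factor multi-item auctions from value and quantile queries. Gonczarowski and Weinberg [GW18] learned near-optimal, approximately BIC multi-item auctions from polynomially many i.i.d. samples. Brustle, Cai and Daskalakis [BCD20] allowed structured correlation among one buyer's items. All of these works assume independent buyers. Dughmi, Han and Nisan [DHN14] proved an exponential lower bound for correlated items and i.i.d. samples. Theorem 5.2 also uses exponentially many nearly disjoint bundles, but it must defeat a seller who explores the prior near the bid.

For correlated buyers and a known prior, Dobzinski, Fu and Kleinberg [DFK11] and Cai, Daskalakis and Weinberg [CDW12] give algorithms that are polynomial in the size of the joint support. Bhalgat, Gollapudi and Munagala [BGM13] use multiplicative weights to avoid enumerating the joint type space of a known prior.

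Given exact conditional probabilities, Ronen's lookahead auction earns half of the optimal single-item revenue [Ron01]. The $k$-lookahead auction earns a fraction approaching $2/3$, in both its dominant-strategy and Bayesian versions [DFK11]. The dominant-strategy guarantee was improved to approach $e/(e+1)$ [CHLW11], and it does not approach $1$ [DU18]. These auctions need no bound on the range or spacing of the values. Dobzinski, Fu and Kleinberg also asked what is possible with black-box samples.

Under interim individual rationality, correlation often permits full surplus extraction [CM88]. Fu, Haghpanah, Hartline and Kleinberg [FHHK14] achieve it with samples when the prior belongs to a known finite family. To our knowledge, no earlier work obtains near-optimal revenue from polynomially many samples of an arbitrary joint prior over many buyers.

Several of our tools are borrowed.

- Conditional sampling was introduced in [CRS15, CFGM16], and its subcube form in [BC18]. Lemma 3.3 is a high-probability version of Adar's simulation [Ada25].
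- Hiding the true input among samples and solving an empirical linear program is the method of Dughmi and Xu for Bayesian persuasion [DX16]. It is related to the replicas of [HKM11]. Here the hidden input is itself strategic, which is why we need the mixture and the weights.
- The calculation in Lemma 3.4 is standard in channel simulation [SCP16].
- Concentration for products of empirical distributions, as in Lemma 3.5, appears in [BBP17, GW18].
- Mixing with a strictly truthful mechanism appears in [NST12].

## 2 Preliminaries

### 2.1 Model

There are $n$ buyers and $m$ items, and the items are partitioned into $g$ groups. Buyer $i$'s values for group $j$ form a vector $v_{ij}$ in a known set $T_{ij}$ of at most $K$ nonnegative vectors. Her *type* is $v_i\in T_i=\prod_j T_{ij}$.

The $j$-th *column* of a profile is $(v_{1j},\dots,v_{nj})\in\Omega_j=\prod_i T_{ij}$. Column $j$ is drawn from an arbitrary distribution $D_j$, independently of the other columns. We write $\mathbf D=D_1\times\dots\times D_g$. Note that the product is over groups of items, not over buyers.

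#### Outcomes and Incentives

A known family $\mathcal F\subseteq\{0,1\}^{n\times m}$ lists the feasible allocations. Each gives every item to at most one buyer. We assume that $\mathcal F$ contains the empty allocation and every allocation of a single item. Let $X$ be its convex hull. The outcomes allowed at a bid profile $b\in\prod_iT_i$ are
$$O(b)=\{(x,p):\ x\in X,\ \ 0\le p_i\le\langle b_i,x_i\rangle\text{ for all }i\}.$$
To carry out $(x,p)$, draw an allocation $\bar x\in\mathcal F$ with mean $x$ and charge buyer $i$ the amount $p_i\langle b_i,\bar x_i\rangle/\langle b_i,x_i\rangle$, with $0/0=0$. Thus ex-post individual rationality holds for every realization, and no buyer is ever paid.

Buyer $i$ of type $t$ has utility $u_{i,t}(x,p)=\langle t,x_i\rangle-p_i$. A *rule* $M$ maps each $b$ to a point of $O(b)$. It is *$\delta$-BIC* for $\mathbf D$ if
$$\mathbf E\big[u_{i,t}(M(t,v_{-i}))-u_{i,t}(M(t',v_{-i}))\ \big|\ v_i=t\big]\ge-\delta$$
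for every $i$, every $t$ of positive probability, and every $t'\in T_i$. It is *BIC* if this holds with $\delta=0$. Let $\mathrm{Opt}(\mathbf D)$ be the largest expected revenue of a BIC rule.

#### Targeted Sampling Model

A query names a group $j$ and a box, that is, an interval of values for each buyer and each item of that group. The answer is a fresh draw from $D_j$ conditioned on the box. If the box has probability zero, the answer is "empty".

A *sampling auction* receives the bids $b$, makes queries adaptively, and outputs an outcome in $O(b)$. For each prior, its expected outcome defines a rule. We call the auction BIC if, for every prior, this rule is BIC for that prior. Its revenue is the expected revenue of this rule.

### 2.2 Technical Preliminaries

The notation $\tilde O$ hides factors polylogarithmic in $n,m,H,K$ and the inverse accuracy parameters. We write $d_{TV}$ for total variation distance and $D_{KL}$ for KL divergence in nats. Total variation is subadditive over products. If a function takes values in an interval of length $c$, its means under two distributions differ by at most $c\cdot d_{TV}$. Pinsker's inequality states that $2d_{TV}^2\le D_{KL}$.

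**Lemma 2.1 (Bernstein).** *If $Y_1,\dots,Y_N$ are i.i.d. with mean $0$, variance at most $\sigma^2$ and $|Y_k|\le C$, then for $t>0$,*
$$\Pr\Big[\sum_kY_k>t\Big]\le\exp\Big(-\frac{t^2}{2N\sigma^2+2Ct/3}\Big).$$

**Lemma 2.2 (Method of types [CT06]).** *Let $\hat p$ be the empirical distribution of $r$ draws from a distribution $p$ on at most $K$ points. Then $\mathbf E\,e^{rD_{KL}(\hat p\|p)}\le(r+1)^K$.*

Indeed, $\hat p$ has at most $(r+1)^K$ possible values $q$, and each has probability at most $e^{-rD_{KL}(q\|p)}$.

## 3 Correlated Buyers: Key Ingredients and the Main Theorem

**Theorem 3.1.** *Suppose that all values lie in $\{0,\dots,H\}$, that the $g$ groups are independent, and that $|T_{ij}|\le K$. For every $\epsilon\in(0,1)$ there is a BIC sampling auction that uses*
$$\tilde O\big(g^6n^8K^4(mH)^{12}\epsilon^{-4}\big)$$
*targeted samples and earns at least $\mathrm{Opt}(\mathbf D)-\epsilon$ on every prior $\mathbf D$. If $g$ is constant and linear functions can be maximized over $\mathcal F$ in polynomial time, then it runs in time $\mathrm{poly}(n,m,H,K,1/\epsilon)$.*

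When all values are at least $1$, we have $\mathrm{Opt}(\mathbf D)\ge1$. The revenue is then at least $(1-\epsilon)\mathrm{Opt}(\mathbf D)$.

We derive the theorem from a statement about linear programs over rules, which Section 4 will use again.

**Removing impossible types.** The auction first queries the box $\{v_{ij}=a\}$ for every $i$, $j$ and $a\in T_{ij}$. It deletes $a$ if the answer is "empty". If some bid uses a deleted vector, nothing is sold and nobody pays. Such a bid gives utility zero, so it is never a profitable lie. An optimal rule restricted to the remaining types stays BIC and keeps its revenue. We therefore assume from now on that every $a\in T_{ij}$ has positive probability. By independence, so does every $t\in T_i$.

**Scenarios.** For group $j$, let $S_j$ consist of the symbol $0$ and all triples $(i,a,a')$ with $a,a'\in T_{ij}$. Then $|S_j|\le L:=nK^2+1$. Define distributions on $\Omega_j$ as follows.

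- $Q_j^0=D_j$.
- To sample $Q_j^{(i,a,a')}$, draw a column from $D_j$ conditioned on $v_{ij}=a$, and replace its $i$-th entry by $a'$.

A *scenario* is a tuple $s\in\prod_jS_j$, and its distribution is $Q^s=\prod_jQ_j^{s_j}$. The all-zero scenario is truthful play. Write $(i,t\to t')$ for the scenario with $s_j=(i,t_j,t'_j)$. Since the columns are independent, its distribution is exactly the law of the bids when buyer $i$ has type $t$ and bids $t'$, and the others are truthful.

**Tests and programs.** A *test* $\tau$ consists of a scenario $s$ and a known function $\phi(b,o)$. The function is linear in $o$ and satisfies $|\phi(b,o)|\le1$ for $o\in O(b)$. The value of a rule on the test is
$$y_\tau(M)=\mathbf E_{b\sim Q^s}\,\phi(b,M(b)).$$
A *program* consists of $J$ tests, a known vector $\lambda_0\in\mathbb R^J$, and a known finite set $\Lambda\subset\mathbb R^J$. Its value is
$$\mathrm{Val}(\mathbf D)=\max\{\lambda_0\cdot y(M):\ \lambda\cdot y(M)\ge0\text{ for all }\lambda\in\Lambda\}.$$
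The rule that always outputs the zero outcome is feasible.

**Proposition 3.2.** *For every program and every $\theta\in(0,1)$, there is a sampling auction that uses $\tilde O(g^5n^4K^4\theta^{-4}\log 2J)$ targeted samples and whose rule $M$ satisfies, for every prior,*
$$\lambda_0\cdot y(M)\ge\mathrm{Val}(\mathbf D)-11\theta\|\lambda_0\|_1
\qquad\text{and}\qquad
\lambda\cdot y(M)\ge-8\theta\|\lambda\|_1\quad\text{for all }\lambda\in\Lambda.$$
*This holds for any choice of polytopes $O(b)$ that contain the zero outcome.*

Throughout the proof we set
$$\gamma=\theta/g,\qquad N=\big\lceil 11L\gamma^{-2}\ln(3J/\gamma)\big\rceil .$$
Let $r$ be the least positive integer with $(r+1)^{nK}e^{-2r\gamma^2}\le\gamma/(nK+1)$. Then $r=\tilde O(nK\gamma^{-2})$.

### 3.1 Ingredient 1: Local Simulation

Let $P$ be a distribution on a product of at most $n$ sets, each of size at most $K$. For a proper prefix $w$ of positive probability, let $p_w$ be the conditional law of the next coordinate. Let $\hat p_w$ be its empirical version from $r$ samples, drawn independently for each $w$. The *tree* of these estimates defines a distribution
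$$\hat P(z)=\prod_l\hat p_{z_1\dots z_{l-1}}(z_l),$$
where the product is zero as soon as one factor is zero.

The tree is exponentially large, so we build it lazily. We draw the samples for a prefix when it is first needed and then store them. Drawing from $\hat P$, or evaluating it at one point, then costs at most $nr$ samples. The answers have the same joint law as if the whole tree had been drawn in advance, and we analyze them in that way.

**Lemma 3.3.** $\Pr[d_{TV}(\hat P,P)>\gamma]\le\gamma/(nK+1)$.

*Proof.* Let $d_w=D_{KL}(\hat p_w\|p_w)$. The chain rule gives
$$D_{KL}(\hat P\|P)=\mathbf E_{z\sim\hat P}\sum_l d_{z_1\dots z_{l-1}}.$$
Put $\Phi_w=1$ for full strings $w$. For proper prefixes put $\Phi_w=e^{rd_w}\sum_a\hat p_w(a)\Phi_{wa}$, where $a$ ranges over the support of $p_w$. By Jensen's inequality, $e^{rD_{KL}(\hat P\|P)}\le\Phi_\emptyset$.

The samples at $w$ are independent of every $\Phi_{wa}$. Hence Lemma 2.2 gives
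$$\mathbf E\,\Phi_w\le\mathbf E[e^{rd_w}]\cdot\max_a\mathbf E\,\Phi_{wa}\le(r+1)^K\max_a\mathbf E\,\Phi_{wa}.$$
By induction, $\mathbf E\,\Phi_\emptyset\le(r+1)^{nK}$. If $d_{TV}(\hat P,P)>\gamma$, then $D_{KL}(\hat P\|P)>2\gamma^2$. By Markov's inequality this has probability at most $(r+1)^{nK}e^{-2r\gamma^2}$. ∎

For each group $j$ we use one tree for $D_j$. For each $i$ and $a\in T_{ij}$ we use another tree for the law of the other buyers' entries given $v_{ij}=a$. All the conditioning events are boxes. Inserting $a'$ as the $i$-th entry yields a simulated version of $Q_j^{(i,a,a')}$. So we obtain a distribution $\hat Q_j^\sigma$ for every $\sigma\in S_j$.

Call the trees *accurate* if $d_{TV}(\hat Q_j^\sigma,Q_j^\sigma)\le\gamma$ for all $j$ and $\sigma$. There are at most $g(nK+1)$ trees, so they are accurate with probability at least $1-\theta$. They are independent of the bids. In the next two subsections the trees are fixed and accurate.

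### 3.2 Ingredient 2: Planting Lemma

It would not be enough to hide the bids among samples from the prior. A lie can produce a profile of probability zero, and the outcome at such a profile matters for incentives. We use instead the mixture
$$\mu_j=\frac1{|S_j|}\sum_{\sigma\in S_j}\hat Q_j^\sigma,
\qquad\text{with weights}\qquad
w_j^\sigma(c)=\frac{\hat Q_j^\sigma(c)}{\mu_j(c)}.$$
We set $w_j^\sigma(c)=0$ when $\mu_j(c)=0$. Every weight lies in $[0,L]$. Under $\mu_j$ it has mean $1$, and therefore second moment at most $L$.

For a list $Z_j=(z_{j1},\dots,z_{jN})$ of columns, define a distribution on positions by
$$\pi_j^\sigma(k)=\frac{w_j^\sigma(z_{jk})}{\sum_lw_j^\sigma(z_{jl})}.$$
If the denominator is zero, let $\pi_j^\sigma$ be uniform. Given lists $\mathbf Z=(Z_1,\dots,Z_g)$ and positions $k\in[N]^g$, let $z(k)$ be the profile with columns $z_{1k_1},\dots,z_{gk_g}$. Let $\pi^s(k)=\prod_j\pi_j^{s_j}(k_j)$.

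To *plant* a profile $b$, do the following independently for each group $j$. Choose $\kappa_j\in[N]$ uniformly, put the $j$-th column of $b$ in position $\kappa_j$ of $Z_j$, and fill the other positions with i.i.d. draws from $\mu_j$. Then $z(\kappa)=b$. We call the lists *unplanted* if all their entries are drawn independently from the respective $\mu_j$.

**Lemma 3.4 (Planting Lemma).** *For every scenario $s$, the following two laws of $(\mathbf Z,\kappa)$ are within total variation distance $2\theta$.*

1. *Draw $b\sim Q^s$ and plant it.*
2. *Draw unplanted lists $\mathbf Z$, and then draw $\kappa\sim\pi^s$.*

*Proof.* In the first experiment, replace $Q^s$ by $\prod_j\hat Q_j^{s_j}$. This costs at most $g\gamma=\theta$. Both experiments are independent across groups, so it remains to show that the distance in each group is at most $\gamma$.

Fix a group, drop the indices $j$ and $s_j$, and let $W=\frac1N\sum_lw(z_l)$. The first experiment gives the pair $(Z,k)$ probability
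$$\frac1N\,\hat Q(z_k)\prod_{l\ne k}\mu(z_l)=\mu^N(Z)\,\frac{w(z_k)}N=\mu^N(Z)\,\pi(k)\,W.$$
The second gives it probability $\mu^N(Z)\pi(k)$. The distance is therefore
$$\tfrac12\mathbf E_{\mu^N}|W-1|\le\tfrac12\sqrt{L/N}\le\gamma.\qquad∎$$

In the second experiment, the law of the lists is the same for all scenarios. Note also why we plant each group separately. A mixture over whole profiles would need exponentially many components, and its weights could be exponentially large.

### 3.3 Ingredient 3: Short Lists Keep the Optimum

A *table* $o$ for the lists $\mathbf Z$ assigns an outcome $o(k)\in O(z(k))$ to every $k\in[N]^g$. Its value on the test $\tau=(s,\phi)$ is
$$\tilde y_\tau(o)=\sum_k\pi^s(k)\,\phi(z(k),o(k)).$$

**Lemma 3.5.** *Fix a rule $M^*$, draw unplanted lists, and let $o^*(k)=M^*(z(k))$. With probability at least $1-\theta$, all $J$ tests satisfy $|\tilde y_\tau(o^*)-y_\tau(M^*)|\le3\theta$.*

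*Proof.* Fix a test $(s,\phi)$ and let $F(b)=\phi(b,M^*(b))\in[-1,1]$. For $0\le j\le g$, let $A_j$ be the mean of $F$ when the columns are drawn independently as follows. Each column $l\le j$ comes from the list $Z_l$ according to $\pi_l^{s_l}$, and each column $l>j$ comes from $\hat Q_l^{s_l}$. Then $A_g=\tilde y_\tau(o^*)$. Since the trees are accurate, $|A_0-y_\tau(M^*)|\le2\theta$.

To compare $A_j$ with $A_{j-1}$, condition on $Z_1,\dots,Z_{j-1}$. Let $f(c)$ be the mean of $F$ when column $j$ equals $c$ and the other columns are drawn as above. The function $f$ does not depend on $Z_j$, and its mean under $\hat Q_j^{s_j}$ is $A_{j-1}$. Write $w=w_j^{s_j}$ and put
$$Y_k=w(z_{jk})\big(f(z_{jk})-A_{j-1}\big),\qquad W=\frac1N\sum_kw(z_{jk}).$$
Whenever $W>0$, we have $A_j-A_{j-1}=\sum_kY_k/(NW)$.

The $Y_k$ are i.i.d. with mean zero and $|Y_k|\le2L$. Their variance is at most $L$ times the variance of $f$ under $\hat Q_j^{s_j}$, and so at most $L$. Applying Lemma 2.1 to $\pm Y_k$ and to $1-w(z_{jk})$ gives
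$$\Pr\Big[\Big|\sum_kY_k\Big|>\frac{N\gamma}2\Big]\le2e^{-N\gamma^2/(11L)},
\qquad
\Pr\Big[W<\frac12\Big]\le e^{-N/(11L)}.$$
So $|A_j-A_{j-1}|\le\gamma$ except with probability $3e^{-N\gamma^2/(11L)}\le\gamma/J$. Take a union bound over the $g$ steps and the $J$ tests. With probability at least $1-\theta$, every test has $|A_g-A_0|\le\theta$. ∎

### 3.4 Proof of Proposition 3.2

**Algorithm 1: Planted-List Auction**

1. Receive the bids $b$. Plant them, using lazily built trees, to obtain $(\mathbf Z,\kappa)$.
2. Evaluate all trees of each group at all entries of its list, and compute the weights.
3. Find a table $o_{\mathbf Z}$ that maximizes $\lambda_0\cdot\tilde y(o)$ subject to
$$\lambda\cdot\tilde y(o)\ge-3\theta\|\lambda\|_1\quad\text{for all }\lambda\in\Lambda.\tag{1}$$
Use a deterministic solver that sees the lists and the weights, but not $\kappa$.
4. Output $o_{\mathbf Z}(\kappa)$.

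Step 3 is a linear program, and the zero table is feasible for it. The output lies in $O(z(\kappa))=O(b)$. Each of the $gN$ list entries needs at most one draw and $nK+1$ evaluations. The number of samples is thus at most $gN(nK+2)nr$, which is within the stated bound.

Fix accurate trees, and let $M'$ be the rule of the algorithm conditioned on them. Then $o_{\mathbf Z}$ is a function of $\mathbf Z$ alone. For a test $\tau=(s,\phi)$, the value $y_\tau(M')$ is the mean of $\phi(z(\kappa),o_{\mathbf Z}(\kappa))$ in the first experiment of Lemma 3.4. In the second experiment, the mean of the same function is $\mathbf E_{\mathbf Z}\,\tilde y_\tau(o_{\mathbf Z})$, where $\mathbf Z$ is unplanted. Hence
$$\big|y_\tau(M')-\mathbf E_{\mathbf Z}\,\tilde y_\tau(o_{\mathbf Z})\big|\le4\theta\quad\text{for every }\tau.\tag{2}$$

**Constraints.** Inequality (1) holds for every $\mathbf Z$. Averaging it over unplanted lists and applying (2) gives $\lambda\cdot y(M')\ge-7\theta\|\lambda\|_1$. The trees are inaccurate with probability at most $\theta$, and every rule has $\lambda\cdot y\ge-\|\lambda\|_1$. Therefore $\lambda\cdot y(M)\ge-8\theta\|\lambda\|_1$.

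**Objective.** By scaling, assume $\|\lambda_0\|_1=1$, so that all objective values lie in $[-1,1]$. Let $M^*$ attain $\mathrm{Val}(\mathbf D)$. On the event of Lemma 3.5, the table $o^*$ satisfies (1) and has objective at least $\mathrm{Val}(\mathbf D)-3\theta$. The event fails with probability at most $\theta$, so
$$\mathbf E_{\mathbf Z}\,\lambda_0\cdot\tilde y(o_{\mathbf Z})\ge\mathrm{Val}(\mathbf D)-5\theta.$$
By (2), $\lambda_0\cdot y(M')\ge\mathrm{Val}(\mathbf D)-9\theta$. Inaccurate trees cost at most another $2\theta$. ∎

### 3.5 Proof of Theorem 3.1

Let $U=mH$. Revenue and all utilities are at most $U$ in absolute value. Set
$$\theta=\frac{\epsilon}{200\,nU^3},\qquad\eta=\frac{\epsilon}{4U}.\tag{3}$$

**The program.** The objective is the test with the all-zero scenario and $\phi=\sum_ip_i/U$. For each $i$ and all $t,t'\in T_i$, take the test with scenario $(i,t\to t')$ and $\phi=u_{i,t}/U$, and denote its value by $y_{i,t,t'}$. The constraints are $y_{i,t,t}-y_{i,t,t'}\ge0$.

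The feasible rules are exactly the BIC rules, so $\mathrm{Val}(\mathbf D)=\mathrm{Opt}(\mathbf D)/U$. By Proposition 3.2, Algorithm 1 is $16\theta U$-BIC and earns at least $\mathrm{Opt}(\mathbf D)-11\theta U$. Since $J\le nK^{2g}+1$, the number of samples is as claimed.

**Exact incentives.** With probability $1-\eta$, run Algorithm 1. Otherwise make a *random offer*: choose a buyer, an item, and a price in $\{\frac12,\frac32,\dots,H-\frac12\}$ uniformly, and sell if the buyer's bid for the item exceeds the price.

No lie helps on any offer. Moreover, a lie $t'\ne t$ differs from $t$ on some item, and some price lies strictly between the two integers. On that offer the lie costs at least $\frac12$. So a lie costs at least $1/(2nmH)\ge1/(2nU)$ in expectation over the offers. Its total expected gain is at most
$$16\theta U-\frac{\eta}{2nU}=\frac{\epsilon}{nU^2}\Big(\frac{16}{200}-\frac18\Big)<0.$$
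The auction is therefore BIC. Its revenue is at least $\mathrm{Opt}(\mathbf D)-11\theta U-2\eta U\ge\mathrm{Opt}(\mathbf D)-\epsilon$.

**Running time.** For constant $g$, the linear program has polynomially many variables and incentive constraints. Its coefficients are rationals of polynomial length. For a $0/1$ polytope such as $X$, polynomial-time linear optimization gives polynomial-time separation, and also polynomial-time decomposition of a point into a lottery over vertices [GLS88, Chapter 6]. So the ellipsoid method solves Step 3, and the outcome can be carried out, in polynomial time. ∎

## 4 Correlated Buyers: Unbounded Ranges and Interim Participation

### 4.1 One Item with Known Marginals

Suppose that the seller knows the quantile of each value of each buyer, and lacks only the correlation. Then the range of the values plays no role.

**Theorem 4.1.** *Let there be one item, and let $\epsilon,\rho\in(0,1)$. Suppose that each buyer has at most $K$ possible nonnegative values, and that any two values $a<a'$ of the same buyer satisfy $a\le(1-\rho)a'$. Suppose that the seller knows the marginals $f_i(a)=\Pr[v_i=a]$. There is a sampling auction that uses $\tilde O(n^8K^8(\epsilon\rho)^{-4})$ targeted samples and, on every prior with these marginals, is BIC and earns at least $(1-\epsilon)\mathrm{Opt}(\mathbf D)$. Its running time is polynomial in $n$, $K$, $1/\epsilon$, $1/\rho$ and the input length.*

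*Proof.* For each buyer $i$ and each pair of values $a\ne a'$, let $\bar a=\max\{a,a'\}$. Use two tests:

- scenario $(i,a\to a)$ with $\phi=\mathbf 1[b_i=a]\,u_{i,a}/\bar a$;
- scenario $(i,a\to a')$ with $\phi=\mathbf 1[b_i=a']\,u_{i,a}/\bar a$.

Both functions lie in $[-1,1]$. Require the value of the first test to be at least that of the second.

For the objective, take for each $i$ and each $a>0$ the scenario $(i,a\to a)$ with $\phi=\mathbf 1[b_i=a]\,p_i/a$, and give it coefficient $af_i(a)$. The objective then equals the revenue. Posting the price $a$ to buyer $i$ shows that $af_i(a)\le\mathrm{Opt}(\mathbf D)$. Hence $\|\lambda_0\|_1\le nK\,\mathrm{Opt}(\mathbf D)$.

Apply Proposition 3.2 with $\theta=\epsilon\rho/(100nK)$. The revenue is at least $(1-0.11\epsilon)\mathrm{Opt}(\mathbf D)$, and the lie $a\to a'$ gains at most $16\theta\bar a$.

With probability $\epsilon/2$, make a random offer instead. Choose a buyer uniformly, and post a uniformly random midpoint between two consecutive values of hers. Make no offer if she has only one value. For the lie $a\to a'$, consider the midpoint next to $a'$ on the side of $a$. It separates $a$ from $a'$, and its distance from $a$ is at least $|a-a'|/2\ge\rho\bar a/2$. So the offers cost the lie at least
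$$\frac\epsilon2\cdot\frac1{nK}\cdot\frac{\rho\bar a}2>16\theta\bar a.$$
The mixture is BIC and earns at least $(1-\epsilon/2)(1-0.11\epsilon)\mathrm{Opt}(\mathbf D)\ge(1-\epsilon)\mathrm{Opt}(\mathbf D)$. The linear program has polynomial size. ∎

### 4.2 Interim Individual Rationality

Auctions in the style of Crémer and McLean use side bets, and only promise each type nonnegative *expected* utility. To allow these, take $O(b)=X\times[-B,B]^n$ for some $B\ge H$. Let $\mathrm{Opt}_B(\mathbf D)$ be the largest revenue of a BIC rule with these outcomes that is interim individually rational in this sense.

**Theorem 4.2.** *Under the assumptions of Theorem 3.1 on values and groups, there is a BIC, interim individually rational sampling auction with payments in $[-B,B]$. It uses $\mathrm{poly}(n,m,K,B,1/\epsilon)$ targeted samples and earns at least $\mathrm{Opt}_B(\mathbf D)-\epsilon$ on every prior.*

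*Proof.* Revenue and utilities are now bounded in absolute value by $U=n(mH+B)$. Define $\theta$ and $\eta$ by (3) with this $U$. Add the constraints $y_{i,t,t}\ge0$ to the program of Section 3.5. Algorithm 1 is then $16\theta U$-BIC, gives every type expected utility at least $-8\theta U$, and earns at least $\mathrm{Opt}_B(\mathbf D)-11\theta U$.

Mix it with the random offer as before. Whenever an offer is made, also give every buyer the amount $1/(2nU)$. The gift does not affect incentives, so the auction is BIC. Every type has expected utility at least $\eta/(2nU)-8\theta U>0$. The mixing costs at most $2\eta U=\epsilon/2$ in revenue, and $11\theta U\le\epsilon/2$. ∎

## 5 Lower Bounds

We return to the outcomes of Section 2. Algorithm 1 samples after the bids, uses boxes of very small probability, and has a cost polynomial in $K$. Each of these features is necessary.

**Theorem 5.1.** *Let there be one item and $n\ge2$ buyers with values in $\{1,\dots,H\}$, where $H=2^\ell$ and $\ell\ge1$. Put $N_0=2^n/(25\ell^2H^2(n+\ell))$. Suppose that a BIC sampling auction satisfies one of the following conditions.*

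1. *It draws at most $N_0$ targeted samples, all before seeing the bids.*
2. *It draws at most $\Delta N_0/(2H)$ targeted samples, each from a box of probability at least $\Delta$.*

*Then on some prior it earns at most $\frac{7}{\ell+1}\mathrm{Opt}(\mathbf D)$.*

**Theorem 5.2.** *There is a constant $c>0$ such that the following holds for all large $m$. Let there be one additive buyer and a single group of $m$ items, with type set $\{0,1,10\}^m$. Every BIC sampling auction that draws at most $2^{cm}$ targeted samples earns less than $\frac34\mathrm{Opt}(\mathbf D)-1$ on some prior.*

In Theorem 5.2 we have $K=3^m$, so the lower bound is $K^{\Omega(1)}$.

#### Proof Sketch

For Theorem 5.1, the first buyer's value is a random function of the other values. A seller who knows the function extracts her whole value. A short transcript says almost nothing about the function at a random point, so the first buyer looks independent of the rest.

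For Theorem 5.2, a tenth of the low-value types have a similar high-value twin. The optimal seller refuses to serve exactly those low types. No box can single out the twin: a loose box contains many other types, and a tight box misses it. The full proofs are in Appendix A.

## References

- [Ada25] T. Adar. Tight simulation of a distribution using conditional samples. arXiv:2506.18444.
- [BBP17] Y. Babichenko, S. Barman, R. Peretz. Empirical distribution of equilibrium play and its testing application. *Mathematics of Operations Research*, 2017.
- [BC18] R. Bhattacharyya, S. Chakraborty. Property testing of joint distributions using conditional samples. *ACM Transactions on Computation Theory*, 2018.
- [BCD20] J. Brustle, Y. Cai, C. Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. EC 2020.
- [BGM13] A. Bhalgat, S. Gollapudi, K. Munagala. Optimal auctions via the multiplicative weight method. EC 2013.
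- [CDW12] Y. Cai, C. Daskalakis, S. M. Weinberg. Optimal multi-dimensional mechanism design: Reducing revenue to welfare maximization. FOCS 2012.
- [CFGM16] S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. *SIAM Journal on Computing*, 2016.
- [CHLW11] X. Chen, G. Hu, P. Lu, L. Wang. On the approximation ratio of $k$-lookahead auction. WINE 2011.
- [CLLL18] J. Chen, B. Li, Y. Li, P. Lu. Bayesian auctions with efficient queries. arXiv:1804.07451.
- [CM88] J. Crémer, R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 1988.
- [CR14] R. Cole, T. Roughgarden. The sample complexity of revenue maximization. STOC 2014.
- [CRS15] C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 2015.
- [CT06] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
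- [DFK11] S. Dobzinski, H. Fu, R. Kleinberg. Optimal auctions with correlated bidders are easy. STOC 2011.
- [DHN14] S. Dughmi, L. Han, N. Nisan. Sampling and representation complexity of revenue maximization. WINE 2014.
- [DU18] S. Dobzinski, N. Uziely. Revenue loss in shrinking markets. EC 2018.
- [DX16] S. Dughmi, H. Xu. Algorithmic Bayesian persuasion. STOC 2016.
- [FHHK14] H. Fu, N. Haghpanah, J. Hartline, R. Kleinberg. Optimal auctions for correlated buyers with sampling. EC 2014.
- [GHZ19] C. Guo, Z. Huang, X. Zhang. Settling the sample complexity of single-parameter revenue maximization. STOC 2019.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [GW18] Y. Gonczarowski, S. M. Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. FOCS 2018.
- [HHSW21] Y. Hu, Z. Huang, Y. Shen, X. Wang. Targeting makes sample efficiency in auction design. EC 2021.
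- [HKM11] J. Hartline, R. Kleinberg, A. Malekian. Bayesian incentive compatibility via matchings. SODA 2011.
- [KMP25] G. Kumar, K. S. Meel, Y. Pote. Distance estimation for high-dimensional discrete distributions. AISTATS 2025.
- [NST12] K. Nissim, R. Smorodinsky, M. Tennenholtz. Approximately optimal mechanism design via differential privacy. ITCS 2012.
- [Ron01] A. Ronen. On approximating optimal auctions. EC 2001.
- [SCP16] E. Song, P. Cuff, H. V. Poor. The likelihood encoder for lossy compression. *IEEE Transactions on Information Theory*, 2016.

## A Missing Proofs in Section 5

### A.1 Proof of Theorem 5.1

**The priors.** Let $f$ put mass $f_k=2^{-k}$ on the value $2^k$ for $1\le k<\ell$, and mass $f_\ell=2^{1-\ell}$ on $2^\ell$. Its mean is $\ell+1$. Its tail probabilities are $q_k=\sum_{l\ge k}f_l=2^{1-k}\le2f_k$.

For each $\omega\in\{1,2\}^{n-1}$, draw $h(\omega)\sim f$ independently. In the prior $\mathbf D_h$, the values $\omega$ of buyers $2,\dots,n$ are uniform, and $v_1=h(\omega)$. Offering buyer 1 the price $h(\omega)$ shows that $\mathbf E_h\,\mathrm{Opt}(\mathbf D_h)\ge\ell+1$.

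**Claim.** *If an auction is $1$-BIC on every $\mathbf D_h$ and satisfies condition 1, then its revenue averaged over $h$ is at most $6$.*

Let $\Gamma$ consist of all the auction's coins and the answers to its queries. The outcome is a function of $\Gamma$ and the bids. The coins are independent of $h$, and each answer has at most $\ell2^{n-1}+1$ possible values. So the mutual information satisfies $I(h;\Gamma)\le N_0(n+\ell)$. Since the entries of $h$ are independent,
$$\sum_\omega I(h(\omega);\Gamma)\le I(h;\Gamma).$$

The actual vector $\omega$ is uniform and independent of $(h,\Gamma)$. Hence the KL divergence between the law of $(\Gamma,\omega,v_1)$ and the product of its three marginals is $2^{1-n}\sum_\omega I(h(\omega);\Gamma)$. By Pinsker's inequality, their total variation distance $\zeta$ satisfies
$$\zeta\le\sqrt{N_0(n+\ell)/2^n}=\frac1{5\ell H}.$$

Let $X_k$ and $P_k$ be buyer 1's expected allocation and payment when she bids $2^k$, averaged over $\Gamma$ and $\omega$. Put $V_k=2^kX_k-P_k\ge0$.

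For $k\ge2$, take the constraint that type $2^k$ gains at most $1$ by bidding $2^{k-1}$. Multiply it by $\Pr[v_1=2^k\mid h]$ and average over $h$. The left side becomes the mean of a function of $(\Gamma,\omega,v_1)$ with values in $[-H,H]$. Passing to the product law gives
$$f_k\big(V_k-V_{k-1}-2^{k-1}X_{k-1}\big)\ge-f_k-2H\zeta.$$
We have $q_k2^{k-1}=1$, $\sum_{k\ge2}q_k\le1$ and $q_k\le2f_k$. Therefore
$$\sum_kf_kV_k=V_1+\sum_{k\ge2}q_k(V_k-V_{k-1})\ge\sum_{k<\ell}X_k-1-4\ell H\zeta.$$
On the other hand, $\sum_kf_k2^kX_k=\sum_{k<\ell}X_k+2X_\ell$. Subtracting gives $\sum_kf_kP_k\le3+4\ell H\zeta$.

Under the true law, buyer 1 pays at most $H\zeta$ more than this. The other buyers together pay at most $2$. The revenue is thus at most $5+5\ell H\zeta\le6$, which proves the claim.

**Condition 2.** Draw $\lfloor N_0\rfloor$ i.i.d. samples before the bids, and answer the auction's queries from them by rejection sampling. If they run out, sell nothing. For every bid profile, the expected number of samples needed is at most $N_0/(2H)$. So they run out with probability at most $1/(2H)$.

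This changes the revenue and every expected utility by at most $\frac12$. The new auction is therefore $1$-BIC and satisfies condition 1. By the claim, the original auction has average revenue at most $6.5$.

Under either condition the average revenue is below $7$, while the average optimum is at least $\ell+1$. Some $h$ gives the stated ratio. ∎

### A.2 Proof of Theorem 5.2

**The priors.** Let $\nu=m/40$ and $R=\lfloor2^{\alpha m}\rfloor$, where $\alpha>0$ is a small constant. Independently for each $k\in[R]$, draw the following.

- A set $A_k\subseteq[m]$ that contains each item independently with probability $1/40$.
- A set $B_k$. Independently for each item, membership is copied from $A_k$ with probability $0.9$. Otherwise the item is included with probability $1/40$.
- An independent bit $\xi_k$ that equals $1$ with probability $0.1$.

Put $a_k=\mathbf 1_{A_k}$ and $b_k=10\cdot\mathbf 1_{B_k}$. Let $\mathcal L$ be the multiset that consists of every $a_k$, and of every $b_k$ with $\xi_k=1$. The prior $\mathbf D$ is uniform on $\mathcal L$. Note that $|\mathcal L|\le2R$.

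**The optimum.** For $k\ne l$, the mean of $|A_k\cap B_l|$ is $\nu/40$. For small $\alpha$, Chernoff bounds and a union bound show that with probability $1-o(1)$,
$$|A_k|,|B_k|>0.9\nu\ \text{ for all }k,\qquad|A_k\cap B_l|\le0.05\nu\ \text{ for all }k\ne l.$$
This event is independent of the bits $\xi_k$.

On this event, consider the menu that offers $A_k$ at price $0.9\nu$ when $\xi_k=0$, and $B_k$ at price $9\nu$ when $\xi_k=1$. A type $a_k$ with $\xi_k=0$ has positive utility for $A_k$, so she buys something and pays at least $0.9\nu$. A type $b_l\in\mathcal L$ has positive utility for $B_l$. She values every cheap bundle on the menu at no more than $0.5\nu$, so she pays $9\nu$. Thus
$$\mathbf E\big[|\mathcal L|\cdot\mathrm{Opt}(\mathbf D)\big]\ge(1-o(1))\,R\,(0.9\cdot0.9\nu+0.1\cdot9\nu)=(1.71-o(1))R\nu.\tag{4}$$

**The twin stays hidden.** Let $\mathcal L^-$ be the multiset obtained by setting $\xi_1=0$, and let $\mathbf D^-$ be its prior. Run the auction on $\mathbf D^-$ with bid $a_1$, and call the outcome $(x^-,p^-)$. Given $A_1$, this run and $\mathcal L^-$ are jointly independent of $B_1$.

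Suppose that $\xi_1=1$. For a box $E$, let $\#E$ count the members of $\mathcal L^-$ in $E$. Under $\mathbf D$, the query $E$ returns the extra member $b_1$ with probability $\mathbf 1[b_1\in E]/(1+\#E)$. Otherwise its answer has the same law as under $\mathbf D^-$. So the runs on $\mathbf D$ and $\mathbf D^-$ with bid $a_1$ can be coupled to differ with probability at most
$$\mathbf E\min\Big\{1,\ \sum_E\frac{\mathbf 1[b_1\in E]}{1+\#E}\Big\},\tag{5}$$
where the sum is over the queries of the run on $\mathbf D^-$.

A box that meets $\{0,10\}^m$ does so in a subcube, which fixes some of the coordinates. Let $d=\lfloor\alpha m/12\rfloor$.

- Suppose that at most $d$ coordinates are fixed. Each $k\ge2$ independently contributes a member $b_k$ of $\mathcal L^-$ to the subcube with probability at least $0.1\cdot40^{-d}\ge0.1\cdot2^{-\alpha m/2}$. Apply a Chernoff bound and a union bound over the at most $3^m$ subcubes. With probability $1-o(1)$, every such box has $\#E\ge2^{\alpha m/3}$.
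- Suppose that more than $d$ coordinates are fixed. Given $A_1$, the coordinates of $b_1$ are independent, and each takes either value with probability at least $1/400$. So, given the run, $b_1\in E$ with probability at most $e^{-d/400}$.

Hence (5) is at most $o(1)+2^{cm}(2^{-\alpha m/3}+e^{-d/400})$. This is $o(1)$ when $c$ is small enough.

**The revenue.** Let $P=\mathbf E\,p^-$. Individual rationality gives $P\le\mathbf E\langle a_1,x^-\rangle\le\nu$. Type $a_1$ pays $P$ in expectation when $\xi_1=0$. By the coupling, she pays at most $P+o(\nu)$ when $\xi_1=1$.

Coordinatewise, $\mathbf E[b_1\mid A_1]\ge9a_1$. Since $x^-$ is independent of $B_1$ given $A_1$,
$$\mathbf E\langle b_1,x^-\rangle\ge9\,\mathbf E\langle a_1,x^-\rangle\ge9P.$$
So when $\xi_1=1$, type $b_1$ can obtain expected utility at least $8P-o(\nu)$ by bidding $a_1$. Her value for all the items has mean $10\nu$. Since the auction is BIC, she pays at most $10\nu-8P+o(\nu)$ in expectation.

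Let $\mathrm{Rev}(\mathbf D)$ be the auction's revenue. By symmetry among the indices $k$,
$$\mathbf E\big[|\mathcal L|\cdot\mathrm{Rev}(\mathbf D)\big]\le R\big(P+0.1(10\nu-8P)+o(\nu)\big)\le(1.2+o(1))R\nu.\tag{6}$$
Since $\frac34\cdot1.71>1.28$, inequalities (4) and (6) imply that for large $m$,
$$\mathbf E\Big[|\mathcal L|\cdot\big(\tfrac34\mathrm{Opt}(\mathbf D)-1-\mathrm{Rev}(\mathbf D)\big)\Big]\ge(0.08-o(1))R\nu-2R>0.$$
Some prior therefore has $\mathrm{Rev}(\mathbf D)<\frac34\mathrm{Opt}(\mathbf D)-1$. ∎
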